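# A Sharp Sample Size Barrier for Mixtures of Kernels of Polynomial Complexity on Planar Shape Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Dirichlet process mixtures of complex Watson kernels have large support on the space of planar shapes with $k$ landmarks. This article determines how many observations are needed to benefit from that support as $k\to\infty$, and how much can be gained by changing the kernel. We take the true log density to be an isotropic Gaussian field, whose part of degree $2l$ has about $k^{2l}$ coefficients. Suppose that the kernel has about $k^a$ parameters, in the sense of bracketing entropy, with $1\le a<2l$. We prove that a mixture cannot learn that part from $\exp(k^\gamma)$ observations if $\gamma<(2l-a)/(2l-a+1)$. The kernel is otherwise arbitrary, as is the prior on the weights; the atoms are drawn independently from a base measure. For integer $a$ the exponent is sharp. We construct Dirichlet process mixtures that attain it and find the exact limit of their Kullback-Leibler risk, averaged over sample sizes. The complex Watson kernel is optimal for $a=1$ and the complex Bingham kernel for $a=2$. In contrast, a single logistic Gaussian process prior learns every density with a bounded, $O(\sqrt k)$-Lipschitz logarithm to any fixed accuracy from polynomially many observations. No mixture prior of the above kind does so.

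*Key words and phrases.* Planar shape space; Nonparametric Bayes; Dirichlet process mixture; Logistic Gaussian process; Curse of dimensionality; Concentration of measure.

## 1. Introduction

The shape of a configuration of $k$ landmarks in the plane is a point of a compact manifold $\Sigma_2^k$ of dimension $2k-4$. Bhattacharya and Dunson [4] estimate densities on this manifold with the model

$$f(x;P,\sigma)=\int K(x;\theta,\sigma)P(d\theta),\tag{1.1}$$

where $K$ is the complex Watson kernel and $P$ has a Dirichlet process (DP) prior. They prove the Kullback-Leibler (KL) property, and hence weak posterior consistency. Strong consistency is obtained under further conditions in [5].

These results hold $k$ fixed. The examples in [4] have four and eight landmarks, but outlines are often recorded with many more. It is then important to know how many specimens are needed before the flexibility of (1.1) takes effect, and whether a richer kernel would do better.

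Rate theory in fixed dimension says little about this. DP mixtures attain minimax rates adaptively, up to logarithms (Shen, Tokdar and Ghosal [21]). So do Gaussian process priors, on Euclidean domains (van der Vaart and van Zanten [22]) and on compact manifolds (Castillo, Kerkyacharian and Picard [9]). By this standard the two main classes of nonparametric priors are equally good.

Several authors have let the dimension grow. Dryden [13] studies parametric distributions on high-dimensional spheres and shape spaces, and McDonald [19] gives minimax rates for density estimation. Chandra, Canale and Dunson [11] show that the posterior partition in a Gaussian mixture can degenerate when the sample size is fixed. Biroli and Mézard [6] analyze kernel density estimates with exponentially many observations. In approximation theory, Ma, Wu and Yang [18] study how many Gaussian components are needed on the line, and Daniely [12] uses spherical harmonics to bound from below the size of sums of ridge functions. The negative results for mixtures and networks in these papers concern components of a specified form. To our knowledge, no sharp bound has been available that holds for all kernels with a given number of parameters.

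We obtain such a bound. Let the true log density be an isotropic Gaussian field on $\Sigma_2^k$, and let $\nu(s)$ be the variance of its terms of degree greater than $s$. Consider a mixture prior with independent atoms, whose kernel has about $k^a$ parameters in the sense of Definition 2.1. With $\exp(k^\gamma)$ observations, its KL risk, averaged over sample sizes, is asymptotically at least

$$\tfrac12\,\nu(s),\qquad s=a+\frac{\gamma}{1-\gamma}.\tag{1.2}$$

When $a$ is an integer and $s$ is not an even integer, an explicit DP mixture attains (1.2). For $a=1$ it is the prior of [4] with a uniform base measure. A logistic Gaussian process prior reaches the same risk with only $k^s$ observations. We also obtain a worst-case separation between the two classes of priors over a fixed Lipschitz class.

The proofs draw on several known ideas. Dividing nonnegative components into flat and peaked ones is familiar from lower bounds on nonnegative rank [10]. Our moment inequality follows the higher order concentration method of Latała [17], Adamczak and Wolff [1] and Bobkov, Götze and Sambale [7]. The upper bounds use the chi-square identity for Gaussian mixtures [15], Wyner's random covering argument [23] and Barron's bound on cumulative risk [2]. The result for Gaussian processes parallels what is known for kernel regression [14], and serves here as a benchmark. The new results are the lower bound for arbitrary kernels and the construction that matches it.

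The plan is as follows. Section 2 gives a criterion for the failure of mixtures on a general manifold. Section 3 introduces random densities on $\Sigma_2^k$ that meet the criterion. Section 4 describes the kernels that turn out to be optimal. Section 5 contains the main theorems. The longer proofs are collected in the Appendix.

## 2. Mixture density models on a general manifold

Let $M=M_N$ be a sequence of compact Riemannian manifolds, and let $V$ be the volume measure normalized to have mass one. Densities and the norms $\|\cdot\|_t$ refer to $V$. We write $d_{TV}(f,g)=\frac12\|f-g\|_1$ and $KL(f,g)=\int f\log(f/g)\,dV$.

Limits are taken as $N\to\infty$, and "with high probability" means with probability tending to one. Kernels, priors and the sample size $n\ge1$ may depend on $N$, but they are not random. The letter $C$ denotes constants free of $N$.

### 2.1. Kernels, priors and risk

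**DEFINITION 2.1.** A family of densities $K(\cdot;\theta,\sigma)$, $\theta\in\Theta$, $\sigma\in\mathcal S$, is a *kernel of order $a$* if $\Theta$ and $\mathcal S$ can each be partitioned into at most $\exp(N^{a+o(1)})$ measurable cells with the following property. For every pair of cells there is a probability density $\tilde K$ such that $K(\cdot;\theta,\sigma)\le e^{1/N}\tilde K$ throughout the pair.

For example, suppose that $K$ has $O(N^a)$ real parameters bounded by $N^C$, and that $\log K(x;\cdot)$ is $N^C$-Lipschitz for every $x$. A grid then shows that $K$ has order $a$. No symmetry or smoothness in $x$ is required.

**DEFINITION 2.2.** A *mixture prior* based on $K$ is the law of

$$f=\sum_{j\ge1}w_jK(\cdot;\theta_j,\sigma).\tag{2.1}$$

Here the probability weights $(w_j)$ and the shared parameter $\sigma$ have an arbitrary joint law, and the $\theta_j$ are iid from some $P_0$, independently of $((w_j),\sigma)$.

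This covers location and location-scale DP mixtures, with fixed or random precision. It also covers Pitman-Yor mixtures and finite mixtures with a random number of components.

For any prior $\Pi$ on densities, let $m_n=\int f^{\otimes n}\,\Pi(df)$ be the marginal density of $n$ observations. Let $\hat f_i$ be the Bayes estimate, that is, the posterior mean of $f$ given $i$ observations. For iid data from a distribution $F_0$ with density $f_0$, we use the averaged risk of [2]:

$$R_n(\Pi,f_0)=\frac1n\sum_{i=0}^{n-1}E\,KL(f_0,\hat f_i)=\frac1n KL(f_0^{\otimes n},m_n).\tag{2.2}$$

The second equality is the chain rule.

### 2.2. A criterion for failure

Given $t>0$ and a density $g$, call $S(g)=\{g>e^t\}$ the *peak* of $g$. Its volume is at most $e^{-t}$.

**DEFINITION 2.3.** Let $H=H_N$ be a random real function on $M$, and let $\xi$ be a fixed real random variable. We say that $H$ is *$(t,p)$-hidden with limit $\xi$* if there are events $\mathcal G_N$ of high probability with the following property. For every $\delta>0$ and every bounded Lipschitz $\psi$ with $E\psi(\xi)=0$, we have

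$$\Pr\Big(\mathcal G_N\ \text{ and }\ \Big|\int_{S(g)^c}g\,\psi(H)\,dV\Big|>\delta\Big)\le e^{-p}\tag{2.3}$$

for all large $N$, uniformly over nonrandom densities $g$.

Thus a density chosen in advance is very unlikely to favor any range of values of $H$, except on its peak.

**THEOREM 2.1.** *Let $K$ have order $a$ and let $\Pi$ be a mixture prior based on $K$. Suppose that $H$ is $(t,N^{a+\eta})$-hidden with limit $\xi$, where $\eta>0$, $t\to\infty$ and $\log n=o(t)$. Fix $\epsilon,C_0>0$, a Lipschitz function $\chi:\mathbb R\to[0,1]$, and a bounded Lipschitz function $\varphi$ with $Ee^{\varphi(\xi)}=1$. With high probability, the following hold simultaneously for all densities $f_0$ with $\|f_0\|_2\le C_0$.*

*(a) Every mixture $f$ of at most $n$ members of the family $K$ satisfies*
$$d_{TV}(f_0,f)\ge\int\chi(H)f_0\,dV-E\chi(\xi)-\epsilon.$$
*The same bound holds for the posterior expectation of $d_{TV}(f_0,f)$ under $\Pi$, given any $n$ observations at which the posterior is defined.*

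*(b) $R_n(\Pi,f_0)\ge\int\varphi(H)f_0\,dV-\epsilon$.*

The proof is in Section 6.1. Part (b) does not follow from (a), because the Bayes estimate averages over all partitions of the data and can have far more than $n$ components.

## 3. The planar shape space $\Sigma_2^k$

From now on $N=k-2$ and $M=\Sigma_2^k$. A shape is represented by a unit vector $x\in\mathbb C^{N+1}$, its preshape, which is determined up to a phase $e^{i\theta}$. The geodesic distance satisfies $\cos d_g(x,y)=|x^*y|$. If $x\sim V$ and $y$ is fixed, then $|x^*y|^2$ has the $\mathrm{Be}(1,N)$ density $N(1-u)^{N-1}$; see [4].

Regard $\mathbb T_l=(\mathbb C^{N+1})^{\otimes 2l}$ as a real Euclidean space. Its inner product $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian one, and its norm is $|\cdot|$. The tensor

$$e_l(x)=(x\otimes\bar x)^{\otimes l}$$

depends only on the shape of $x$, and $\langle e_l(x),e_l(y)\rangle=|x^*y|^{2l}$. The map $e_1$ is the Veronese-Whitney embedding. Tensoring $T\in\mathbb T_l$ with the identity matrix $I$ raises $l$ by one without changing the function $\langle T,e_l(\cdot)\rangle$ on preshapes.

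### 3.1. Random densities

Let $G_1,G_2,\dots$ be independent standard Gaussian vectors in $\mathbb T_1,\mathbb T_2,\dots$, and put $h_l(x)=\langle G_l,e_l(x)\rangle$. This is a polynomial of degree $2l$, and a Gaussian field with covariance $\cos^{2l}d_g$.

Fix a summable sequence $c_l\ge0$, not depending on $N$. For a set $\Lambda$ of positive integers, write $h_\Lambda=\sum_{l\in\Lambda}\sqrt{c_l}\,h_l$ and $c_\Lambda=\sum_{l\in\Lambda}c_l$. Our true density is

$$f_0\propto\exp\Big(\sum_{l\ge1}\sqrt{c_l}\,h_l\Big).\tag{3.1}$$

The series converges in mean square. For example, $c_l=1/l!$ gives a positive real analytic density. Let $f^{[L]}$ be the density obtained by keeping only the terms with $l\le L$, and put

$$\nu(s)=\sum_{2l>s}c_l.$$

We write $\Phi$ for the standard normal distribution function.

**PROPOSITION 3.1.** *(a) Let $\Lambda,\Lambda'$ be disjoint, and let $\xi\sim\mathcal N(0,c_\Lambda)$ and $\xi'\sim\mathcal N(0,c_{\Lambda'})$ be independent. If $E\psi(\xi,\xi')^2<\infty$, then $\int\psi(h_\Lambda,h_{\Lambda'})\,dV\to E\psi(\xi,\xi')$ in probability. In particular $\|f_0\|_2$ converges to a constant, and $\int\psi(h_\Lambda)f_0\,dV\to E\psi(\xi+c_\Lambda)$ for bounded $\psi$. With $\nu=\nu(2L)$,*

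$$KL(f_0,f^{[L]})\to\nu/2,\qquad d_{TV}(f_0,f^{[L]})\to2\Phi(\sqrt\nu/2)-1.\tag{3.2}$$

*(b) Fix $q$. Suppose that a random $q$-linear form on $\mathbb R^{2N+2}$ takes centered normal values of variance $O(1)$ at unit vectors. Then its operator norm is $O(\sqrt N)$ with high probability. In particular, with high probability,*

$$\sup_{|z_1|=\dots=|z_{2l}|=1}|\langle G_l,z_1\otimes\dots\otimes z_{2l}\rangle|\le C\sqrt N.\tag{3.3}$$

**PROOF.** The correlation of $h_\Lambda(x)$ and $h_\Lambda(y)$ lies in $[0,|x^*y|^2]$, and likewise for $\Lambda'$. Expanding $\psi$ in Hermite polynomials gives

$$\operatorname{Cov}\{\psi(h_\Lambda,h_{\Lambda'})(x),\ \psi(h_\Lambda,h_{\Lambda'})(y)\}\le|x^*y|^2\operatorname{Var}\psi(\xi,\xi').\tag{3.4}$$

The mean of $|x^*y|^2$ is $1/(N+1)$, which proves the first claim. The others in (a) follow by taking $\Lambda'=\Lambda^c$ and noting that tilting $\mathcal N(0,c)$ by $e^y$ gives $\mathcal N(c,c)$.

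For (b), the unit sphere has a $1/(2q)$-net with at most $(1+4q)^{2N+2}$ points. The operator norm is at most twice the maximum modulus over $q$-tuples from the net. Apply the normal tail bound and a union bound. $\square$

The next proposition is the geometric step in the lower bound. It is proved in Section 6.2.

**PROPOSITION 3.2.** *Let $a\ge1$ and $0<\gamma<1$. Let $\Lambda$ be finite and nonempty, with $2l>a+\gamma/(1-\gamma)$ for all $l\in\Lambda$. Then there are $\gamma_1\in(\gamma,1)$ and $\eta>0$ such that $h_\Lambda$ is $(\lceil N^{\gamma_1}\rceil,N^{a+\eta})$-hidden with limit $\mathcal N(0,c_\Lambda)$.*

## 4. Parametric models on the planar shape space

We define a kernel $K_a$ and a prior $\Pi_a$ for each integer $a\ge1$. The DP precision $\alpha>0$ is fixed.

### 4.1. Complex Watson kernel

Writing $\kappa$ for the reciprocal of the band-width, let

$$W(x;\mu,\kappa)=\frac{\exp(\kappa|x^*\mu|^2)}{\int\exp(\kappa|y^*\mu|^2)V(dy)}.$$

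This is symmetric in $x$ and $\mu$. The kernel $K_1$ is $W$ with $0\le\kappa\le N^2$.

The prior $\Pi_1$ is the location mixture (1.1) of Watson kernels with $P\sim DP(\alpha V)$ and an independent, fixed gamma prior on $\kappa$. We do not truncate the gamma prior. This is the specification of [4] with a uniform base measure.

### 4.2. Complex Bingham and higher order kernels

For $r\ge1$, let

$$K_{2r}(x;A)\propto\exp\langle A,e_r(x)\rangle,$$
$$K_{2r+1}(x;A,B,\mu)\propto\exp\big\{\langle A,e_r(x)\rangle+\langle B,e_r(x)\otimes(\mu^*x)\bar x\rangle\big\}.$$

Here $A$ and $B$ are complex tensors with $2r$ and $2r+1$ indices, whose entries have modulus at most $N^2$, and $\mu$ is a unit vector. The kernel $K_2$ is the complex Bingham distribution of Kent [16]. The kernels $K_{2r}$ are exponential families of the type introduced on spheres by Beran [3].

By the example after Definition 2.1, each $K_a$ has order $a$. Each also contains the Watson densities with $\kappa\le N^2$. For $a\ge2$, let $\Pi_a$ be the DP mixture over all the parameters of $K_a$, with uniform base measure.

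## 5. Density estimation on $\Sigma_2^k$

In Theorems 5.1 and 5.2, $f_0$ is the random density (3.1), and probability statements refer to its distribution.

### 5.1. The barrier for mixtures

**THEOREM 5.1.** *Let $a\ge1$ be real and $0<\gamma<1$. Put $s=a+\gamma/(1-\gamma)$, and let $n\le\exp(N^\gamma)$. Let $K$ be any kernel of order $a$, and let $\Pi$ be any mixture prior based on it. For every $\epsilon>0$, the following hold with high probability.*

*(a) Every mixture $f$ of at most $n$ members of the family $K$ satisfies*
$$d_{TV}(f_0,f)\ge2\Phi\big(\sqrt{\nu(s)}/2\big)-1-\epsilon.$$
*So does the posterior expectation of $d_{TV}(f_0,f)$, given any $n$ observations at which the posterior is defined.*

*(b) $R_n(\Pi,f_0)\ge\nu(s)/2-\epsilon$.*

**PROOF.** We may assume $\nu(s)>0$. Choose a finite $\Lambda\subset\{l:2l>s\}$ with $c=c_\Lambda$ close to $\nu(s)$. By Proposition 3.2, Theorem 2.1 applies to $H=h_\Lambda$. By Proposition 3.1, its lower bounds converge, apart from $\epsilon$, to $E\chi(\xi+c)-E\chi(\xi)$ and $E\varphi(\xi+c)$, where $\xi\sim\mathcal N(0,c)$.

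Let $\chi$ approach the indicator of $(c/2,\infty)$. Let $\varphi$ be the identity function, truncated at a high level and shifted so that $Ee^{\varphi(\xi)}=1$. The two limits then approach $2\Phi(\sqrt c/2)-1$ and $c/2$. $\square$

Part (a) applies to kernel density estimates and to finite mixtures with at most $n$ components, however they are fitted.

**THEOREM 5.2.** *Let $a\ge1$ be an integer and $0<\gamma<1$. Suppose that $s=a+\gamma/(1-\gamma)$ is not an even integer, and let $n=\lfloor\exp(N^\gamma)\rfloor$. Then, in probability:*

*(a) the infimum of $d_{TV}(f_0,f)$ over mixtures $f$ of at most $n$ members of $K_a$ converges to $2\Phi(\sqrt{\nu(s)}/2)-1$;*

*(b) $R_n(\Pi_a,f_0)\to\nu(s)/2$.*

The proof is in Section 6.3. In this sense the complex Watson kernel is optimal among kernels of order one, and the complex Bingham kernel among kernels of order two.

### 5.2. Comparison with a Gaussian process prior

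Define $\Pi_{GP}$ as follows. Draw $L\ge0$ with probability $2^{-L-1}$. Given $L$, draw a centered Gaussian field with covariance $\cos^{2L}d_g$, exponentiate it and normalize. The index $L$ acts as a random inverse band-width.

For $\lambda>0$, let $\mathcal F_\lambda$ be the class of densities with

$$|\log f(x)|\le\lambda,\qquad|\log f(x)-\log f(y)|\le\lambda\sqrt N\,d_g(x,y).$$

The factor $\sqrt N$ is the smallest that gives a nontrivial problem. By concentration of measure, a Lipschitz constant $o(\sqrt N)$ forces $d_{TV}(f,1)\to0$.

**THEOREM 5.3.** *(a) For all $\lambda,\epsilon>0$ there is $s<\infty$ such that $\sup_{f_0\in\mathcal F_\lambda}R_n(\Pi_{GP},f_0)\le\epsilon$ for all large $N$ and all $n\ge N^s$.*

*(b) Let $f_0$ be given by (3.1), and let $s>0$ not be an even integer. If $n\ge N^s$, then $R_n(\Pi_{GP},f_0)\le\nu(s)/2+o_P(1)$.*

The proof is in Section 6.4. No mixture prior with a kernel of finite order has property (a).

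**COROLLARY 5.4.** *For all $\lambda>0$, $a\ge1$ and $0<\gamma<1$, there is $\epsilon>0$ with the following property. For every mixture prior $\Pi$ based on a kernel of order $a$, and every sequence $n\le\exp(N^\gamma)$,*
$$\liminf_{N\to\infty}\ \sup_{f_0\in\mathcal F_\lambda}R_n(\Pi,f_0)\ge\epsilon.$$

**PROOF.** Choose $l$ with $2l>a+\gamma/(1-\gamma)$, and take $f_0\propto\exp(\vartheta\tanh h_l)$. By (3.3), $h_l$ is $C\sqrt N$-Lipschitz with high probability. Hence $f_0\in\mathcal F_\lambda$ with high probability, for a small fixed $\vartheta>0$.

Apply Theorem 2.1(b) and Proposition 3.2 with $H=h_l$, $\xi\sim\mathcal N(0,1)$ and $\varphi(y)=\vartheta\tanh y-\log Ee^{\vartheta\tanh\xi}$. By Proposition 3.1, $\int\varphi(H)f_0\,dV\to E\{\varphi(\xi)e^{\varphi(\xi)}\}$. This limit is the KL divergence between two distinct laws, so it is positive. $\square$

Table 1 illustrates the results when $f_0\propto e^{h_l}$. For $a<2l$, the risk of $\Pi_a$ at $n=\lfloor\exp(N^\gamma)\rfloor$ tends to $1/2$ if $\gamma<(2l-a)/(2l-a+1)$. This is also the limiting risk of ignoring the data and reporting the uniform density. Above that exponent, the risk given by Theorem 5.2 is zero.

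**TABLE 1.** Sample sizes for learning $f_0\propto e^{h_l}$, up to $o(1)$ in the power of $k$.

| Degree $2l$ | Gaussian process (sufficient) | Watson mixture | Bingham mixture | Best kernel of order 3 |
|---|---|---|---|---|
| 2 | $k^2$ | $\exp(k^{1/2})$ | no barrier | no barrier |
| 4 | $k^4$ | $\exp(k^{3/4})$ | $\exp(k^{2/3})$ | $\exp(k^{1/2})$ |
| 6 | $k^6$ | $\exp(k^{5/6})$ | $\exp(k^{4/5})$ | $\exp(k^{3/4})$ |

**REMARK 5.1.** Shape data are usually concentrated, and the lower bounds carry over to that case. Apply any nonrandom invertible complex linear map to the preshapes and renormalize. This sends $V$ to a complex angular Gaussian distribution, which can be as concentrated as one wishes. It preserves the order of a kernel, total variation distance and KL divergence. So Theorem 5.1 also holds for the image of (3.1).

**REMARK 5.2.** The theorems have the following limits of scope. The risk bounds concern the average (2.2), rather than the Bayes estimate at a single sample size. Sharpness is proved for the random densities (3.1), not for every member of $\mathcal F_\lambda$. Definition 2.2 excludes signed weights and base measures that are themselves learned from the data. We make no claim about the cost of posterior computation.

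## 6. Appendix

### 6.1. Proof of Theorem 2.1

Fix a small $\delta\in(0,1)$, and put $\beta=\sup|\varphi|$ and $D=\lceil N^{a+\eta/2}\rceil$. For large $N$ there are at most $e^D$ pairs of cells in Definition 2.1.

Call a density $g$ *neutral* if the integral in (2.3) has modulus at most $\delta$ for both $\psi=\chi-E\chi(\xi)$ and $\psi=e^\varphi-1$. Let $\mathcal D$ consist of the densities $\tilde K$ together with, for each cell of $\mathcal S$, their average over $\theta\sim P_0$. Then $\mathcal D$ has at most $2e^D$ members. By a union bound, all of them are neutral with high probability.

For any density $g$, the Cauchy-Schwarz inequality gives

$$F_0(S(g))\le C_0e^{-t/2}.\tag{6.1}$$

*Part (a).* Suppose that $f\le e^{1/N}\sum_{j=0}^nw_jg_j$, where $g_j\in\mathcal D$ and $(w_j)$ is a probability vector. With $S=\bigcup_jS(g_j)$,

$$
\begin{aligned}
d_{TV}(f_0,f)&\ge\int_{S^c}\chi(H)(f_0-f)\,dV\\
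&\ge\int\chi(H)f_0\,dV-(n+1)C_0e^{-t/2}-e^{1/N}\{E\chi(\xi)+\delta\}.
\end{aligned}
$$

Since $\log n=o(t)$, this proves the claim for finite mixtures.

For the posterior, condition further on the weights, on $\sigma$, on the component labels of the observations and on the occupied atoms. The remaining atoms are still iid from $P_0$. The conditional mean of $f$ therefore has an upper bound of the form just considered. Jensen's inequality finishes the proof of (a).

*Part (b).* We construct a nonrandom set $E\subset M^n$ such that $F_0^n(E^c)\to0$ uniformly in $f_0$ and, with high probability,

$$\int_E\exp\Big\{\sum_{i=1}^n\varphi(H(x_i))\Big\}m_n\,dV^n\le e^{(\beta+3)\delta n}.\tag{6.2}$$

This is enough. Let $\Gamma=\sum_i\varphi(H(x_i))$ on $E$, and $\Gamma=n\log\delta$ off $E$. Then $\int e^\Gamma m_n\,dV^n\le e^{(\beta+4)\delta n}$. The inequality $KL(f,g)\ge\int\Gamma f-\log\int e^\Gamma g$ gives

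$$R_n(\Pi,f_0)\ge\int\varphi(H)f_0\,dV-\{\beta+\log(1/\delta)\}F_0^n(E^c)-(\beta+4)\delta.$$

Replacing each kernel by its $\tilde K$ gives a model whose marginal density $\tilde m_n$ satisfies $m_n\le e^{n/N}\tilde m_n$. Suppose first that $n>D$. The component labels partition $\{1,\dots,n\}$ into blocks. Call a block *large* if it has more than $D$ members, and *small* otherwise.

A *configuration* specifies the cell of $\sigma$, the partition, and the density $\tilde K$ of each large block. The number of configurations is at most

$$e^D\,n^n\,(e^D)^{n/D}\le(e^2n)^n.$$

Given a configuration, the blocks are independent under the model. Let $g_i$ be the conditional density of $x_i$ given the configuration and $x_1,\dots,x_{i-1}$. In a large block, $g_i$ is the specified $\tilde K$. In a small block, it is the predictive density given the earlier members of that block, with $\theta\sim P_0$ integrated out. Where a predictive density is undefined, take it to be uniform.

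If $n\le D$, use a single configuration instead. Treat the whole sample as one small block, and let the $g_i$ be the successive conditional densities of $\tilde m_n$.

Let $E$ be the set of samples such that, for every configuration, fewer than $\delta n$ indices satisfy $x_i\in S(g_i)$. Each $g_i$ depends only on earlier observations. So (6.1) and a union bound give

$$F_0^n(E^c)\le(e^2n)^n\,2^n\,(C_0e^{-t/2})^{\delta n}\to0.$$

We next control the small blocks. For each cell of $\mathcal S$, consider the law of $D$ observations drawn from a single $\tilde K$ with $\theta\sim P_0$. If $n\le D$, consider $\tilde m_n$ as well. Sum, over these laws, the probability that some successive conditional density is not neutral, and call the sum $\rho(H)$. None of the laws depends on $H$. By Fubini's theorem and (2.3),

$$E\{\rho(H);\mathcal G_N\}\le2D(e^D+1)\exp(-N^{a+\eta}).$$

Hence $\rho(H)\le\delta e^{-\beta D}$ with high probability. Fix an $H$ for which this holds and all members of $\mathcal D$ are neutral.

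Put $Y_i=1$ if $x_i\in S(g_i)$, and $Y_i=\exp\varphi(H(x_i))$ otherwise. When $g_i$ is neutral, the conditional mean of $Y_i$ under the model is at most $1+\delta$. So the product of the $Y_i$ over a large block of size $m$ has mean at most $(1+\delta)^m$. For a small block, split according to whether all its $g_i$ are neutral. The mean is then at most

$$(1+\delta)^m+e^{\beta D}\rho(H)\le(1+2\delta)^m.$$

On $E$ we have $\exp\sum_i\varphi(H(x_i))\le e^{\beta\delta n}\prod_iY_i$. Multiply over blocks, average over configurations, and use $e^{n/N}\le e^{\delta n}$. This proves (6.2). $\square$

### 6.2. Proof of Proposition 3.2

Identify $\mathbb C^{N+1}$ with $\mathbb R^d$, where $d=2N+2$. Norms of polynomials refer to the uniform distribution on the unit sphere, which projects to $V$. We write $D^iU$ for the $i$th derivative of $U$, and $\|\cdot\|_{op}$ for the operator norm of a multilinear form.

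We use two classical inequalities. First, if $Z\sim\mathcal N(0,I_d/d)$, $u$ is locally Lipschitz and $t\ge2$, then the Maurey-Pisier inequality [20] gives

$$\|u(Z)-Eu(Z)\|_t\le\tfrac\pi2\sqrt{t/d}\ \big\||\nabla u(Z)|\big\|_t.\tag{6.3}$$

Second, if a set has standard Gaussian measure at least $1/2$, then the points at distance $\rho$ or more from it have measure at most $e^{-\rho^2/2}$ (Borell [8]).

**LEMMA 6.1.** *Let $U$ be a homogeneous harmonic polynomial of degree $q$ on $\mathbb R^d$. For $1\le j<q$ and $2\le t\le d$,*
$$\|U\|_t\le C_q\big\{t^{j/2}\|U\|_2+(t/d)^{(j+1)/2}\|D^qU\|_{op}\big\}.$$

**PROOF.** Let $u_i(z)=\|D^iU(z)\|_{op}$. Then $|\nabla u_i|\le u_{i+1}$ almost everywhere, so (6.3) gives

$$\|u_i(Z)\|_t\le\|u_i(Z)\|_2+\tfrac\pi2\sqrt{t/d}\,\|u_{i+1}(Z)\|_t.\tag{6.4}$$

Since $\Delta U=0$ and $z\cdot\nabla U=qU$, integration by parts gives $E|\nabla U(Z)|^2=qd\,EU(Z)^2$. The partial derivatives of $U$ are again homogeneous and harmonic. Hence, in the Euclidean tensor norm,

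$$E|D^iU(Z)|^2=\frac{q!}{(q-i)!}\,d^i\,EU(Z)^2.\tag{6.5}$$

In particular $\|u_i(Z)\|_2\le(qd)^{i/2}\|U(Z)\|_2$. Also $u_{j+1}(z)\le\|D^qU\|_{op}|z|^{q-j-1}$, and $\big\||Z|\big\|_{qt}\le C_q$ by (6.3).

Iterating (6.4) for $i=0,\dots,j$ now proves the lemma with Gaussian norms. Since $|Z|$ is independent of $Z/|Z|$, we have $\|U\|_t\le\|U(Z)\|_t$ and $\|U(Z)\|_2\le C_q\|U\|_2$. This gives the stated form. $\square$

**LEMMA 6.2.** *Fix $l$ and put $q=2l$. There is a linear map $T\mapsto U_T$ from $\mathbb T_l$ to the homogeneous harmonic polynomials of degree $q$ with the following properties, where $U'_T=\langle T,e_l(\cdot)\rangle-U_T$.*

*(1) $\|U_T\|_2\le CN^{-l}|T|$ for all $T$.*

*(2) If $t\to\infty$, then with high probability $\|D^qU_{G_l}\|_{op}\le C\sqrt N$ and $\|U'_{G_l}\|_t\le C\sqrt{t/N}$.*

**PROOF.** Expanding in real coordinates gives $\langle T,e_l(z)\rangle=\langle S_T,z^{\otimes q}\rangle$. Here $S_T$ is a real symmetric tensor, linear in $T$, with $|S_T|\le C|T|$. Let $S_T^\circ$ be its orthogonal projection on the traceless symmetric tensors, and put $U_T(z)=\langle S_T^\circ,z^{\otimes q}\rangle$.

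Then $U_T$ is harmonic and $D^qU_T=q!\,S_T^\circ$. So (1) follows from (6.5) with $i=q$, and the first bound in (2) follows from Proposition 3.1(b).

The orthogonal complement of the traceless tensors consists of the symmetrizations $\operatorname{Sym}(I_d\otimes B)$, with $B$ symmetric of order $q-2$. The squared norm of such a tensor is the average of $\langle I_d\otimes B,\pi(I_d\otimes B)\rangle$ over permutations $\pi$ of the indices. Each term equals $d|B|^2$, $|B|^2$ or $|\operatorname{tr}B|^2$, and a fraction $2/\{q(q-1)\}$ of them are of the first kind. Therefore, for a unit vector $x$,

$$|\langle\operatorname{Sym}(I_d\otimes B),x^{\otimes q}\rangle|\le|B|\le Cd^{-1/2}|\operatorname{Sym}(I_d\otimes B)|.$$

It follows that $|U'_T(x)|\le Cd^{-1/2}|T|$. So $U'_{G_l}(x)$ is centered normal with variance at most $C/N$, and $E\|U'_{G_l}\|_t^t\le(Ct/N)^{t/2}$. Markov's inequality completes the proof. $\square$

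**PROOF OF PROPOSITION 3.2.** Let $l_0=\min\Lambda$, $b=2l_0-a$ and $j=\lceil b\rceil$. The hypothesis says that $b>0$ and $\gamma<b/(b+1)$. Since $a\ge1$, we have $1\le j<2l_0$.

Choose $\gamma_1$ with $\gamma<\gamma_1<b/(b+1)$. Because $b\le j\le b+1$, we have $\gamma_1j<b$ and $\gamma_1<j/(j+1)$. Choose $0<\eta<b-\gamma_1j$, and put $t=\lceil N^{\gamma_1}\rceil$ and $p=N^{a+\eta}$.

Write $G=(G_l)_{l\in\Lambda}$, and write $H_G$ for $h_\Lambda$. Let $\mathcal G_N$ be the set of $G$ for which the bounds in Lemma 6.2(2) hold for all $l\in\Lambda$. Suppose that $G,G'\in\mathcal G_N$ and $|G-G'|\le\sqrt{2p}$. Applying Lemma 6.1 to each $U_{G_l-G'_l}$ gives

$$\|H_G-H_{G'}\|_t\le C\Big\{t^{j/2}N^{-l_0}\sqrt p+(t/N)^{(j+1)/2}\sqrt N+\sqrt{t/N}\Big\}=o(1).\tag{6.6}$$

The first term tends to zero because $\gamma_1j+\eta<b$, and the second because $\gamma_1<j/(j+1)$.

Now fix a density $g$ and put $g_0=g1_{S(g)^c}$. Since $g_0\le e^t$ and $\int g_0\,dV\le1$, Hölder's inequality gives

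$$\int g_0|u|\,dV\le e\|u\|_t\quad\text{for every }u.\tag{6.7}$$

The variable $\Psi(G)=\int g_0\,\psi(H_G)\,dV$ has mean zero. The $t$th moment of $\mathrm{Be}(1,N)$ is $t!\,N!/(N+t)!\le(t/N)^t$. So (3.4) and (6.7) show that $\operatorname{Var}\Psi(G)\le Ct/N$. Thus the set

$$\mathcal A=\{G\in\mathcal G_N:|\Psi(G)|\le\delta/2\}$$

has probability at least $1/2$ for large $N$, uniformly in $g$.

By (6.6), (6.7) and the Lipschitz property of $\psi$, every $G\in\mathcal G_N$ at distance less than $\sqrt{2p}$ from $\mathcal A$ has $|\Psi(G)|\le\delta$ for large $N$. Borell's inequality now gives (2.3). $\square$

### 6.3. Proof of Theorem 5.2

Let $L\ge0$ be the largest integer with $2L<s$, so that $\nu(s)=\nu(2L)$. In view of (3.2), the task is to approximate $f^{[L]}$.

If $2L\le a$, then $f^{[L]}$ is itself a member of $K_a$ with high probability, and only Steps 4 and 5 are needed. Otherwise put $b=2L-a\ge1$ and $r=\lfloor a/2\rfloor$. Then $2(L-r)\le b+1$ and $b/(b+1)<\gamma$. Choose $b/(b+1)<\gamma_1<\gamma_2<\gamma$, and set

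$$\tau=N^{\gamma_1-1},\qquad\kappa=\frac{N-1}{1-\tau},\qquad t=N^{\gamma_2},\qquad J=\lceil e^{2t}\rceil.$$

These choices give

$$\tau^{-(b+1)}=o(N),\qquad\tau\sqrt N\to\infty,\qquad N\tau=o(t).\tag{6.8}$$

Under $W(\cdot;\mu,\kappa)$, the variable $u=|x^*\mu|^2$ has density proportional to $e^{\kappa u}(1-u)^{N-1}$. The logarithm of this density is maximal at $\tau$. Its second derivative is at most $-(N-1)$ everywhere, and at least $-4N$ on $[0,1/2]$. Hence

$$\Pr(|u-\tau|>y)\le Ce^{-(N-1)y^2/2},\qquad Eu\le C\tau.\tag{6.9}$$

*Step 1: a continuous mixture.* For $l\le r$, put $v_l(x,\mu)=e_l(x)$. For $r<l\le L$, put

$$
v_l(x,\mu)=\tau^{r-l}\times
\begin{cases}
e_r(x)\otimes e_{l-r}(\mu),&a=1\text{ or }a\text{ even},\\
e_r(x)\otimes(\mu^*x)\mu\otimes\bar x\otimes e_{l-r-1}(\mu),&a\ge3\text{ odd}.
\end{cases}
$$

These tensors do not depend on the phases of $x$ and $\mu$. Let $v$, $e$ and $G$ be the concatenations, over $1\le l\le L$, of $\sqrt{c_l}\,v_l$, $\sqrt{c_l}\,e_l(x)$ and $G_l$. Define

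$$Q(x,\mu)=W(x;\mu,\kappa)\exp\{\langle G,v\rangle-|v|^2/2\},\qquad Z(x)=\int Q(x,\mu)V(d\mu),$$

and let $Z_0(x)=\exp\{\langle G,e\rangle-|e|^2/2\}$. Then $Z_0$ is proportional to $f^{[L]}$, and $\int Z_0\,dV\to1$ in probability by Proposition 3.1.

Fix $x$. Both $Z(x)$ and $Z_0(x)$ have mean one, and a Gaussian integration gives

$$E\{Z(x)^2/Z_0(x)\}=E\exp\langle v-e,\ v'-e\rangle.\tag{6.10}$$

On the right, $v=v(x,\mu)$ and $v'=v(x,\mu')$, where $\mu,\mu'$ are independent with density $W(x;\cdot,\kappa)$.

Choose their phases so that $\mu^*x=\sqrt u$ and $\mu'^*x=\sqrt{u'}$. Then

$$\zeta=\mu^*\mu'=\sqrt{uu'}+\sqrt{(1-u)(1-u')}\,\omega,$$

where $\omega$ is the inner product of two independent uniform unit vectors in $\mathbb C^N$. Put $\Delta=\max(|u-\tau|,|u'-\tau|,|\omega|)\le1$. We have $|\zeta-\tau|\le2\Delta$ and $\Pr(|\omega|>y)=(1-y^2)^{N-1}$. With (6.9), this gives $\Pr(\sqrt N\Delta>y)\le Ce^{-y^2/4}$.

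For $l>r$, we have $\langle v_l,e_l(x)\rangle=(u/\tau)^{l-r}$. In the two cases of the definition, $\langle v_l,v'_l\rangle$ equals

$$\Big(\frac{|\zeta|}\tau\Big)^{2(l-r)}\qquad\text{or}\qquad\frac{\sqrt{uu'}}\tau\cdot\frac{\operatorname{Re}\zeta}\tau\Big(\frac{|\zeta|}\tau\Big)^{2(l-r-1)}.$$

Each of these inner products is a product of at most $b+1$ factors, all within $2\Delta/\tau$ of one. By (6.8) and $\Delta^{b+1}\le\Delta^2$,

$$|\langle v-e,v'-e\rangle|\le C\{\Delta/\tau+(\Delta/\tau)^{b+1}\}\le o(1)\,(\sqrt N\Delta+N\Delta^2).$$

So (6.10) tends to one, uniformly in $x$. The Cauchy-Schwarz inequality gives

$$E|Z(x)-Z_0(x)|\le[E\{Z(x)^2/Z_0(x)\}-1]^{1/2}\to0.$$

Therefore $\|Z-f^{[L]}\|_1\to0$ in probability.

Write $Q(x,\mu)=w(\mu)K_\mu(x)$, where $w(\mu)=\int Q(x,\mu)V(dx)$. We check that $K_\mu$ belongs to $K_a$. If $a=1$, then $v$ is free of $x$, so $K_\mu=W(\cdot;\mu,\kappa)$.

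If $a\ge2$, then $|v|^2$ is an affine function of $|x^*\mu|^2$ with slope $o(N)$. Contracting the $G_l$ with the copies of $\mu$ and $\bar\mu$ in $v_l$ puts $K_\mu$ in the form of Section 4.2. By (3.3) and $\tau^{r-L}\le\sqrt N$, the entries of $A$ and $B$ are $O(N)$, simultaneously for all $\mu$, with high probability.

*Step 2: reduction to $J$ components.* Consider the law of $(G,x,\mu)$ that has density $Q$ relative to the product of the law of $G$ and two copies of $V$. Under it, $\mu\sim V$, then $x\sim W(\cdot;\mu,\kappa)$, and then $G\sim\mathcal N(v(x,\mu),I)$. Write $E_Q$ for expectation under this law, and put $\bar v=E_Q(v\mid\mu)$.

Jensen's inequality gives $\log w(\mu)\ge\langle G,\bar v\rangle-\frac12E_Q(|v|^2\mid\mu)$. Hence

$$E_Q\log K_\mu(x)\le E_Q\log W(x;\mu,\kappa)+E_Q|v-\bar v|^2.$$

The first term is at most $\kappa Eu\le CN\tau$. The second vanishes if $a=1$. For $a\ge2$ it is at most $E_Q|v|^2\le C\tau^{-b}\le CN\tau$, where we use $Eu\le C\tau$ when $a$ is odd.

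Given $G$ and $\mu$, the point $x$ has density $K_\mu$. So the negative part of $\log K_\mu(x)$ has mean at most one. By Markov's inequality and (6.8), the event $K_\mu(x)>e^t$ has probability tending to zero under this law.

Return to the original law of $G$, and let $P_G(d\mu)\propto w(\mu)V(d\mu)$. Since $\int w\,dV=\int Z\,dV\to1$, we have shown that

$$\varepsilon_G=\iint K_\mu1\{K_\mu>e^t\}\,dV\,P_G(d\mu)\to0$$

in probability. Draw $\mu_1,\dots,\mu_J$ iid from $P_G$. Splitting each $K_\mu$ according to whether it exceeds $e^t$, and bounding the variance of the lower part, gives

$$E\Big\|\frac1J\sum_{j=1}^JK_{\mu_j}-\int K_\mu\,P_G(d\mu)\Big\|_1\le2\varepsilon_G+(e^t/J)^{1/2}.$$

So there is a mixture $f^\sharp$ of $J$ members of $K_a$ with $\|f^\sharp-f^{[L]}\|_1\to0$ in probability. Since $J\le n$, part (a) follows from (3.2) and Theorem 5.1(a).

*Step 3: KL approximation.* Let $f^\circ$ be the average of $J$ densities $W(\cdot;\mu_j,\kappa)$ with iid uniform centers. For fixed $x$, the variable $W(x;\mu_j,\kappa)1\{|x^*\mu_j|^2\le2\tau\}$ has mean in $[1/2,1]$ and is at most $e^{2\kappa\tau}\le e^t$. By Chebyshev's inequality and Fubini's theorem, the centers can be chosen so that $V(f^\circ<1/4)\le16e^{-t}$. Also $f^\circ\ge e^{-\kappa}$ everywhere.

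Fix $\epsilon\in(0,1)$, and put

$$f^\dagger=(1-\epsilon)f^\sharp+\epsilon f^\circ,\qquad Y=\log_+\{(1-\epsilon)f^{[L]}/f^\dagger\}.$$

By Proposition 3.1, $\|\log f^{[L]}\|_4=O_P(1)$. Step 2 then implies that $V(Y>y)\to0$ in probability for every $y>0$. Moreover,

$$\|Y\|_4\le\|\log f^{[L]}\|_4+\log(4/\epsilon)+\kappa(16e^{-t})^{1/4}=O_P(1).$$

Thus $\|Y\|_2\to0$, and hence $\int Yf_0\,dV\to0$, in probability. By (3.2),

$$KL(f_0,f^\dagger)\le\nu(s)/2-\log(1-\epsilon)+o_P(1).\tag{6.11}$$

The mixture $f^\dagger$ has at most $2J$ components. When $a=1$, they all have the same $\kappa$.

*Step 4: prior mass.* If $2L\le a$, take $f^\dagger=f^{[L]}$ and $J=1$, with $\kappa=0$ when $a=1$. Then (6.11) still holds.

Partition the space of atoms into cells of base measure at least $\exp(-N^C)$, on each of which the log kernel varies by at most $1/N$. The Voronoi cells of a maximal $N^{-C'}$-separated set will do, for a large constant $C'$. When $a=1$, also restrict the shared parameter to $[\kappa,\kappa+1/N]$. This interval has prior probability at least $e^{-CN}$.

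Group the components of $f^\dagger$ by cell, and write $f^\dagger=\sum_jw_j\bar K_j$, where $\bar K_j$ is the average of the components in the cell $\Theta_j$. There are at most $2J$ terms. A mixture with mixing measure $P$ is then at least $e^{-2/N}\sum_jP(\Theta_j)\bar K_j$.

Let $\alpha_j=\alpha P_0(\Theta_j)$, and write $(\alpha)_n$ for the rising factorial. For counts $n_j$ with sum $n$,

$$E\prod_jP(\Theta_j)^{n_j}=\frac{\prod_j(\alpha_j)_{n_j}}{(\alpha)_n}\ge e^{-JN^C}\,\frac{\prod_jn_j!}{n!}\ge e^{-JN^C}\prod_jw_j^{n_j}.$$

The first inequality uses $(\alpha_j)_{n_j}\ge\alpha_jn_j!/n$ for $n_j\ge1$, together with $(\alpha)_n\le Cn^\alpha n!$ and $\log n\le N$. The second holds because a multinomial probability is at most one.

Expanding the likelihood over cell labels now gives

$$m_n(x_1,\dots,x_n)\ge\exp(-2n/N-JN^C)\prod_{i=1}^nf^\dagger(x_i).$$

Since $JN^C=o(n)$, it follows from (2.2) and (6.11) that $R_n(\Pi_a,f_0)\le\nu(s)/2+o_P(1)$.

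*Step 5: the matching lower bound.* For $a\ge2$ this is Theorem 5.1(b). For $a=1$ we must also deal with the tail of the gamma prior. The prior $\Pi_1$ conditioned on $\kappa\le N^2$ is a mixture prior with a kernel of order one, so its marginal density satisfies (6.2).

Let $E'$ be the set of samples with $|x_i^*x_j|\le1/2$ for all $i\ne j$. Then

$$F_0^n(E'^c)\le n^2\|f_0\|_2(3/4)^{N/2}\to0.$$

On $E'$ we have $|x_i^*\mu|^2+|x_j^*\mu|^2\le3/2$ for every $\mu$. So at most one observation has $|x_i^*\mu|^2>3/4$.

For $\kappa>N^2$, the normalizing constant of $W$ is at least $e^{\kappa-1}\kappa^{-N}$. Hence $W\le e\kappa^Ne^{-\kappa/4}\le1/2$ wherever $|x^*\mu|^2\le3/4$, for large $N$. The likelihood of a block of $m$ observations is therefore at most $2^{1-m}\sum_iW(x_i;\mu,\kappa)$, and its integral over $\mu\sim V$ is at most $m2^{1-m}\le1$.

So the marginal density given any $\kappa>N^2$ is at most one on $E'$. Its contribution to the integral in (6.2), taken over $E'$, is at most $(\int e^{\varphi(H)}dV)^n$. By Proposition 3.1 this is at most $e^{\delta n}$ with high probability. Thus (6.2) holds for $\Pi_1$ with $E\cap E'$ in place of $E$, and the proof of Theorem 5.1(b) applies. $\square$

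### 6.4. Proof of Theorem 5.3

For $T\in\mathbb T_L$, let $f_T\propto\exp\langle T,e_L(\cdot)\rangle$. Given $L$, the prior is the law of $f_\Xi$ with $\Xi$ standard Gaussian in $\mathbb T_L$. If $|\Xi-T|\le1/N$, then $f_\Xi\ge e^{-2/N}f_T$. This event has probability at least

$$e^{-|T|^2/2}\Pr(|\Xi|\le1/N)\ge\exp(-|T|^2/2-C_LN^{2L}\log N).$$

Consequently, for every $f_0$,

$$R_n(\Pi_{GP},f_0)\le KL(f_0,f_T)+\frac2N+\frac{|T|^2+C_LN^{2L}\log N}{n}.\tag{6.12}$$

For (b), let $L$ be the largest integer with $2L<s$, and take $T=\sum_{l\le L}\sqrt{c_l}\,G_l\otimes I^{\otimes(L-l)}$. Then $f_T=f^{[L]}$ and $|T|^2=O_P(N^{2L})$. The claim follows from (3.2) and (6.12).

For (a), let $g=\log f_0$. The Laplace eigenfunctions of $\Sigma_2^k$ are the phase-invariant spherical harmonics of degree $2l$ on the preshape sphere, with eigenvalues $4l(l+N)$. Let $g_L$ be the projection of $g$ on the eigenspaces with $l\le L$. Since $\int|\nabla g|^2dV\le\lambda^2N$,

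$$\|g_L\|_2\le\lambda,\qquad\|g-g_L\|_2\le\lambda/\sqrt L.$$

The polynomial $g_L$ may be large on a small set, so we use $\tilde g=g_L-\eta g_L^2$ with $\eta>0$. The function $y\mapsto\exp(y-\eta y^2)$ has a finite Lipschitz constant $C_\eta$, and it is at most $e^y$. Hence $\int e^{\tilde g}dV\le1+C_\eta\lambda/\sqrt L$. For the density $\tilde f\propto e^{\tilde g}$, this gives

$$KL(f_0,\tilde f)=\int(g-\tilde g)f_0\,dV+\log\int e^{\tilde g}dV\le e^\lambda\big(\lambda/\sqrt L+\eta\lambda^2\big)+C_\eta\lambda/\sqrt L.$$

Choose first $\eta$ and then $L$, depending only on $\lambda$ and $\epsilon$, so that this is at most $\epsilon/2$.

It remains to bound the coefficients of $\tilde g$. Extend $g_L$ to a homogeneous polynomial $\langle S,z^{\otimes2L}\rangle$ on $\mathbb R^d$, with $S$ symmetric. For $Z\sim\mathcal N(0,I_d/d)$, its Hermite component of top degree has variance $(2L)!\,d^{-2L}|S|^2$. This is at most $Eg_L(Z)^2\le C_L\lambda^2$, so $|S|\le CN^L$.

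Thus $\tilde g$ is the restriction of a real, phase-invariant, homogeneous polynomial of degree $4L$ whose coefficients are bounded by a power of $N$. Written in $z$ and $\bar z$, it equals $\langle T,e_{2L}(z)\rangle$ with $|T|\le N^C$, where $C$ depends only on $\lambda$ and $\epsilon$. Applying (6.12) with $2L$ in place of $L$ proves (a). $\square$
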